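# PARETO OPTIMAL ALLOCATIONS UNDER SATIATION AND CONSTRAINTS, WITH APPLICATIONS TO MULTI-PERIOD RISKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Pareto optimality for concave preference functionals on a real vector space, allowing for satiation, individual convex constraints and an arbitrary set of agents, finitely many of whom trade at a time. An allocation is Pareto optimal if and only if it solves a lexicographic sup-convolution problem. We show that the weights can be chosen so that an agent who is constrained in $k$ independent directions receives a positive weight by round $2k+1$, or by round $2k+2$ if some agent is satiated. These bounds are attained, and depend neither on the size of the population nor on the constraints of the other agents. For real valued functionals, we also find the weakest individual condition that can replace non-satiation in the ordinary sup-convolution theorem. Applications to multi-period risks are given.

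## KEYWORDS

Pareto optimality, sup-convolution, satiation, constraints, lexicographic weights, multi-period risks.

## 1. INTRODUCTION

The description of optimal risk exchanges by weighted sums of utilities goes back, in the insurance literature, to Borch (1962) and Gerber (1978). Barrieu and Scandolo (2008, Theorem 3.2) gave it a purely algebraic form. For two real valued, concave and non-satiated functionals on any real vector space, the Pareto optimal allocations are exactly the solutions of a sup-convolution problem with strictly positive weights.

These assumptions leave out some common situations. An agent with quadratic utility may be satiated, and an agent subject to solvency rules has a functional equal to $-\infty$ outside her admissible set. In both cases strictly positive weights may fail to exist. One may settle for non-negative weights, as in the recent work of Ghossoub, Ren and Wang (2026) on constrained risk sharing, but the resulting condition is only necessary.

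For finitely many agents, Che, Kim, Kojima and Ryan (2024) restored the equivalence by maximizing several weighted sums one after the other. With $m$ agents, their theorem uses up to $m$ rounds. It gives no finite bound for an infinite population, and it does not explain why a single round is enough in the setting of Barrieu and Scandolo.

Our main result, Theorem 3.6, shows that in an exchange with concave preferences the round in which an agent first receives a weight is controlled by *her own* constraints. Let $k_i$ be the codimension of the space of directions along which agent $i$ can move both ways, and let $d$ be the dimension of the space of risks. Put $\sigma=1$ if some agent is satiated, and $\sigma=0$ otherwise. One choice of weights then gives every agent $i$ a positive weight no later than round
$$\min\{2k_i+1+\sigma,\ 2d+\sigma,\ m\}.$$
Any of $k_i,d,m$ may be infinite; for infinite $m$, exchanges involve finitely many agents at a time. The theorem of Barrieu and Scandolo follows from the case $k_i=\sigma=0$. Without constraints two rounds always suffice, and on $\mathbb R^d$ at most $2d+1$ are needed, however large the population. The bound cannot be lowered for any finite values of the parameters.

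The plan is as follows. Section 2 fixes the notation and recalls the two earlier theorems. Section 3 proves the main result and identifies the exact substitute for non-satiation among real valued concave functionals. Section 4 deals with expected utilities for processes, for which we treat unbounded risks and linear constraints. Section 5 shows that the bounds are attained, and Section 6 concludes.

## 2. PARETO OPTIMALITY AND WEIGHTED SUMS

### 2.1. Allocations and exchanges

Let $\mathcal L$ be a real vector space of dimension $d\le\infty$, and $I$ a non-empty set of $m\le\infty$ agents. Throughout the paper, agent $i$ has a **concave** preference functional $U_i:\mathcal L\to\mathbb R\cup\{-\infty\}$. The value $-\infty$ marks the risks she is not allowed to hold.

An *allocation* is a family $x=(x_i)_{i\in I}$ with every $U_i(x_i)$ finite. Given $x$, we write
$$f_i(z)\triangleq U_i(x_i+z)-U_i(x_i),\qquad D_i\triangleq\{z\in\mathcal L: f_i(z)>-\infty\}.$$
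The set $D_i$ is convex and contains $0$. Agent $i$ is *satiated* if $f_i\le0$ on $D_i$.

**Definition 2.1** An *exchange* is a family $z=(z_i)_{i\in I}$ with $z_i\in D_i$, finitely many non-zero terms, and $\sum_i z_i=0$. The allocation $x$ is *Pareto optimal* if no exchange satisfies $f_i(z_i)\ge0$ for all $i$ with at least one strict inequality.

For $\lambda\in\mathbb R^I$, we say that $x$ *solves* ($\lambda$-SC) if $\sum_i\lambda_if_i(z_i)\le0$ for every exchange. For finite $I$ and positive weights, this means that $x$ attains the sup-convolution of the functionals $\lambda_iU_i$ at the aggregate risk $\sum_ix_i$.

### 2.2. Two known characterizations

The following results are recalled for comparison and are not used in the proofs. A functional has the Non-Satiation Property (NS) if it does not attain its supremum.

**Theorem 2.2** (Barrieu and Scandolo (2008)) *Let $m=2$, and let both functionals be real valued and satisfy (NS). An allocation is Pareto optimal if and only if it solves ($\lambda$-SC) for some strictly positive $\lambda$.*

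Its authors note that it extends to any finite $m$. Some condition like (NS) is needed: for $U_1(y)=-y^2$ and $U_2(y)=y$ on $\mathbb R$, the allocation $(0,0)$ is Pareto optimal but admits no strictly positive weights.

**Theorem 2.3** (Che, Kim, Kojima and Ryan (2024)) *A point of a closed convex set $\Theta\subset\mathbb R^m$ is Pareto optimal if and only if it survives the successive maximization over $\Theta$ of at most $m$ weighted sums with non-negative weights, the last weights being strictly positive.*

## 3. A GENERAL RESULT UNDER SATIATION AND CONSTRAINTS

### 3.1. Framework and definitions

Fix an allocation $x$, and set $\sigma=1$ if some agent is satiated and $\sigma=0$ otherwise.

**Definition 3.1** The *free directions* of agent $i$ form the linear subspace
$$E_i\triangleq\{z\in\mathcal L:\ \delta z\in D_i\text{ and }-\delta z\in D_i\text{ for some }\delta>0\}.$$
Her *constraint number* is $k_i\triangleq\dim(\mathcal L/E_i)\le\infty$.

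If $U_i$ is real valued, then $k_i=0$. If its domain is defined by finitely many linear inequalities, then $k_i$ is the number of linearly independent ones that bind at $x_i$.

A family of real numbers indexed by a totally ordered set is *lexicographically positive* (resp. *negative*) if it has a first non-zero term and this term is positive (resp. negative).

**Definition 3.2**

1. A *hierarchy* is a family $\Lambda=(\lambda^t)_{t\in T}$ in $\mathbb R^I$, indexed by a totally ordered set of *rounds*, such that $(\lambda_i^t)_{t\in T}$ is lexicographically positive for every $i$.
2. The *entry round* $t(i)$ is the first $t$ with $\lambda_i^t\ne0$. The *rank* $r_i\le\infty$ is the number of rounds $t\le t(i)$.
3. The allocation $x$ *solves* ($\Lambda$-SC) if, for every exchange $z$, the family
$$W_t(z)\triangleq\sum_i\lambda_i^tf_i(z_i),\qquad t\in T,$$
is identically zero or lexicographically negative.

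For $T=\{1,\dots,n\}$, this says that $z=0$ maximizes $W_1$, then maximizes $W_2$ among the maximizers of $W_1$, and so on. No sign is imposed on the weights of an agent after her entry round.

If all ranks are at most $n$, the rounds after the $n$-th can be discarded. In particular, if all ranks equal $1$, we are left with ($\lambda$-SC) for a strictly positive $\lambda$.

### 3.2. Three lemmas

We need three variants of standard facts of convex analysis. The first is a multiplier rule for one constraint.

**Lemma 3.3** *Let $C\subset\mathcal L$ be convex, $f:C\to\mathbb R$ concave and positive somewhere, and $p:\mathcal L\to\mathbb R$ linear.*

*(a) If $p\ge0$ on $\{z\in C: f(z)\ge0\}$, then $\lambda f\le p$ on $C$ for some $\lambda\ge0$.*

*(b) If $f$ is affine and also takes a negative value, and $p\ge0$ on $\{z\in C:f(z)=0\}$, then $\lambda f\le p$ on $C$ for some $\lambda\in\mathbb R$.*

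**Proof.** Suppose $f(u)>0>f(v)$, and set
$$w=\frac{f(u)v-f(v)u}{f(u)-f(v)}\in C.$$
Then $f(w)\ge0$, with equality in case (b). In both cases $p(w)\ge0$, that is, $p(v)/f(v)\le p(u)/f(u)$.

Let $\lambda=\inf\{p(u)/f(u):f(u)>0\}$. This number is non-negative in case (a), and finite in case (b) by the last inequality. Now $\lambda f\le p$ holds by definition where $f>0$, by the last inequality where $f<0$, and by assumption where $f=0$. □

All cones below contain $0$.

**Lemma 3.4** *Let $G$ be a convex cone in a vector space $M$, and $E\subset M$ a subspace of finite codimension. Let $g\in G$ be such that $-g\notin G$ and, for each $e\in E$, $g+\delta e\in G$ for all small $\delta>0$. Then some non-zero linear functional on $M$ is non-negative on $G$.*

**Proof.** If $G$ does not span $M$, take a non-zero functional vanishing on $G$. Otherwise choose $g_1,\dots,g_n\in G$ whose classes span $M/E$, and let $h=g+\sum_l g_l$. Any $z\in M$ can be written $z=e+\sum_l a_lg_l$ with $e\in E$, and for small $\delta>0$,
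$$h+\delta z=(g+\delta e)+\sum_l(1+\delta a_l)g_l\in G.$$
Thus $h$ is an algebraic interior point of $G$.

Two disjoint non-empty convex sets, one of which has such a point, are separated by a non-zero linear functional (Aliprantis and Border (1999), Theorem 5.46). Applied to $G$ and $\{-g\}$, this gives a non-zero functional bounded below on the cone $G$, hence non-negative on it. □

The third lemma is the classical lexicographic separation theorem; see Hausner and Wendel (1952) and Klee (1956). We include a proof of the form we use.

**Lemma 3.5** *Let $Q$ be a convex cone in a vector space $V$. There is a totally ordered family $(\mu_t)$ of linear functionals vanishing on $Q\cap(-Q)$ such that $(\mu_t(v))_t$ is lexicographically positive for every $v\in Q\setminus(-Q)$.*

**Proof.** Passing to a quotient, we may assume $Q\cap(-Q)=\{0\}$. By Zorn's lemma we may enlarge $Q$ to a convex cone that is maximal with this property. If $v\notin Q\cup(-Q)$, the cone $Q+\mathbb R_+v$ would have the same property. Hence $Q\cup(-Q)=V$, and $Q$ defines a total order on $V$.

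For $u>0$ let $V_u=\{v:-cu\le v\le cu\text{ for some }c>0\}$. These subspaces form a chain. On $V_u$ put
$$\mu_u(v)=\inf\{c\in\mathbb R:v\le cu\}=\sup\{c\in\mathbb R:cu\le v\}.$$
This map is both sublinear and superlinear, hence linear. Extend it linearly to $V$. Choose one $u$ for each subspace of the chain, and order the chosen functionals so that larger subspaces come first.

Let $v>0$. If $V_u\supsetneq V_v$, then $cv<u$ for all $c>0$, so $\mu_u(v)=0$. If $V_u=V_v$, then $u\le cv$ for some $c>0$, so $\mu_u(v)\geq 1/c>0$. □

### 3.3. Pareto optimal allocations

**Theorem 3.6** *Let $I$ be any non-empty set, and let the functionals $U_i:\mathcal L\to\mathbb R\cup\{-\infty\}$ be concave. An allocation is Pareto optimal if and only if it solves ($\Lambda$-SC) for some hierarchy $\Lambda$. In that case $\Lambda$ can be chosen so that*
$$r_i\le\min\{2k_i+1+\sigma,\ 2d+\sigma,\ m\}\qquad\text{for every }i\in I.\tag{1}$$
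*If $I$ is finite, $\Lambda$ can moreover be taken to consist of at most $m$ non-negative vectors, the last of which is strictly positive.*

**Proof.** *"If" part.* Suppose an exchange $z$ is a Pareto improvement. Let $t$ be the earliest entry round among the finitely many agents with $f_i(z_i)>0$. Then $W_s(z)=0$ for $s<t$ and $W_t(z)>0$, so $x$ does not solve ($\Lambda$-SC).

*"Only if" part.* Let $x$ be Pareto optimal. We build the weights together with linear prices.

*Step 1: the general form of a round.* Put $C_i^0=D_i$. Say that agent $i$ is *waiting* after round $t$ if $\lambda_i^1=\dots=\lambda_i^t=0$, and *admitted* otherwise. Initially everybody is waiting.

In round $t=1,2,\dots$ we shall choose a linear functional $p_t$ on $\mathcal L$ and weights $\lambda_i^t$, non-negative for the agents still waiting, such that
$$\lambda_i^tf_i\le p_t\quad\text{on }C_i^{t-1},\qquad i\in I.\tag{2}$$
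We then set
$$C_i^t\triangleq\{z\in C_i^{t-1}:\lambda_i^tf_i(z)=p_t(z)\},\qquad M_t\triangleq\bigcap_{s\le t}\ker p_s,\qquad M_0\triangleq\mathcal L .$$
Any such choices have the following properties.

(A) *If $i$ is admitted after round $t$, then $f_i$ agrees on $C_i^t$ with a linear functional.* This functional is $p_s/\lambda_i^s$, where $s$ is her entry round.

(B) *$C_i^t$ is convex and contains $0$.* By induction, $\lambda_i^tf_i-p_t$ is concave on the convex set $C_i^{t-1}$, because either $\lambda_i^t\ge0$ or $f_i$ is affine there by (A). The set $C_i^t$ consists of its maximizers, and $0$ is one of them.

(C) *If $i$ is waiting after round $t$, then $C_i^t=D_i\cap M_t$ and $E_i\subset M_t$.* The equality follows from the definitions. For the inclusion, assume inductively that $E_i\subset M_{t-1}$ and let $e\in E_i$. Then $\pm\delta e\in C_i^{t-1}$ for some $\delta>0$, and (2) gives $p_t(\pm\delta e)\ge0$.

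(D) *If $z$ is an exchange and $W_s(z)=0$ for all $s<t$, then $z_i\in C_i^{t-1}$ for all $i$, and $W_t(z)\le0$.* Indeed, if $z_i\in C_i^{s-1}$ for all $i$, summing (2) gives $W_s(z)\le p_s(\sum_iz_i)=0$, and equality forces $z_i\in C_i^s$ for all $i$. The claim follows by induction.

*Step 2: odd rounds.* For odd $t$, take $p_t=0$ and choose the weights as follows:

- $\lambda_i^t=1$ if $f_i\le0$ on $C_i^{t-1}$;
- $\lambda_i^t=-1$ if $i$ is already admitted and $f_i$ is non-negative, but not identically zero, on $C_i^{t-1}$;
- $\lambda_i^t=0$ otherwise.

Then (2) holds. After this round, each agent is of one of three types:

- ($\alpha$) admitted, with $f_i=0$ on $C_i^t$;
- ($\beta$) admitted, with $f_i$ affine and taking both signs on $C_i^t$;
- ($\gamma$) waiting, with $f_i$ positive somewhere on $C_i^t$.

*Step 3: even rounds.* Let $t$ be the odd round just completed. If no waiting agent has a finite constraint number, stop. Otherwise fix a waiting agent $j$ with $k_j<\infty$, and define
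$$P_i\triangleq\begin{cases}\{z\in C_i^t:f_i(z)=0\}&\text{if $i$ is admitted,}\\ \{z\in C_i^t:f_i(z)\ge0\}&\text{if $i$ is waiting.}\end{cases}$$
Each $P_i$ is convex and contains $0$. Moreover $P_i\subset M_t$, since for $z\in P_i$ and $s\le t$ we have $p_s(z)=\lambda_i^sf_i(z)$ and one of the two factors vanishes. Therefore
$$G\triangleq\Big\{c\sum_iz_i:\ c\ge0,\ z_i\in P_i,\ \text{finitely many }z_i\ne0\Big\}$$
is a convex cone in $M_t$.

Choose $u\in C_j^t$ with $f_j(u)>0$, and let $g=u/2$. Then $g\in P_j$ and $f_j(g)>0$. We check the assumptions of Lemma 3.4 with $M=M_t$ and $E=E_j$, which lies in $M_t$ by (C).

- Let $e\in E_j$. By (C), $\eta e\in C_j^t$ for some $\eta>0$. For $\theta\in(0,1]$, the point $g+\theta\eta e/2$ belongs to $C_j^t$, and $f_j$ is at least $\frac12(f_j(u)+\theta f_j(\eta e))$ there. For small $\theta$ this point is thus in $P_j\subset G$.
- Suppose that $-g=c\sum_iz_i$ as in the definition of $G$. Put $z_j'=(g+cz_j)/(1+c)$, and $z_i'=cz_i/(1+c)$ for $i\ne j$. Then $z'$ is an exchange, and concavity gives $f_i(z_i')\ge0$ for all $i$ and $f_j(z_j')>0$. This contradicts Pareto optimality, so $-g\notin G$.

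We obtain a non-zero linear functional on $M_t$ which is non-negative on every $P_i$. Let $p_{t+1}$ be any linear extension of it to $\mathcal L$.

Take $\lambda_i^{t+1}=0$ for type ($\alpha$), where $C_i^t=P_i$. For types ($\beta$) and ($\gamma$), take the multipliers given on $C_i^t$ by Lemma 3.3(b) and Lemma 3.3(a) respectively. Then (2) holds, waiting agents have non-negative weights, and **$M_{t+1}$ has codimension one in $M_t$**. We now return to Step 2.

*Step 4: counting the rounds.* After round $2n$, the subspace $M_{2n}$ has codimension $n$ in $\mathcal L$. By (C), an agent still waiting at that time has $k_i\ge n$. The process does not stop while an agent with finite $k_i$ is waiting, so such an agent is admitted by round $2k_i+2$.

If $d<\infty$, all $k_i$ are finite. An agent waiting after round $2d$ has $C_i^{2d}=\{0\}$, and is admitted in round $2d+1$.

*Step 5: the remaining agents.* Let $V$ be the space of finitely supported vectors in $\mathbb R^I$, with unit vectors $e_i$. The set
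$$\Pi\triangleq\{v\in V:\text{ for some exchange }z,\ v_i\le f_i(z_i)\text{ for all }i\}$$
is convex, and contains $0$ and every $-e_i$. By Pareto optimality it contains no positive multiple of any $e_i$. Hence $e_i\in Q\setminus(-Q)$, where $Q\triangleq-\mathbb R_+\Pi$.

Apply Lemma 3.5 to $Q$. The vectors $(\mu_t(e_i))_{i\in I}$ form a hierarchy. The allocation $x$ solves the associated problem, because $-(f_i(z_i))_{i\in I}\in Q$ for every exchange $z$.

Place these vectors after all the numbered rounds of Steps 2 and 3. The result is a hierarchy $\Lambda$, and by (D) the allocation $x$ solves ($\Lambda$-SC). If $\sigma=0$, then $\lambda^1=0$ and we delete this round. Step 4 now gives the first two bounds in (1).

*Step 6: finite populations.* If $m<\infty$, there are finitely many numbered rounds. The chain of subspaces in the proof of Lemma 3.5 is also finite, so $\Lambda$ is finite.

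Delete every $\lambda^t$ that lies in the span of its predecessors. For any $v\in\mathbb R^I$, the first round with $\lambda^t\cdot v\ne0$ is not deleted. Thus $x$ still solves ($\Lambda$-SC), no rank increases, and at most $m$ vectors remain. This proves (1).

Finally, renumber the remaining vectors and define $\tilde\lambda^1=\lambda^1$ and $\tilde\lambda^t=\lambda^t+c_t\tilde\lambda^{t-1}$. For successively chosen large $c_t$, we have $\tilde\lambda_i^t>0$ for $t\ge t(i)$ and $\tilde\lambda_i^t=0$ for $t<t(i)$. This triangular change preserves the first non-zero term of $(\lambda^t\cdot v)_t$ for every $v$, which proves the last assertion. □

**Remark 3.7** The theorem is related to earlier work in several ways.

i) For real valued functionals with (NS) we have $k_i=\sigma=0$, so all ranks equal $1$. This gives Theorem 2.2, for any set of agents.

ii) The use of successive weight vectors, the bound $m$ and the triangular change in Step 6 come from Che, Kim, Kojima and Ryan (2024). Their theorem concerns arbitrary closed convex utility sets. The first two bounds in (1) exploit the structure of an exchange, and are the new part of our result.

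iii) The existence of *some* hierarchy follows from classical lexicographic separation, as Step 5 shows. See Gorokhovik (2025) for related descriptions of faces of infinite-dimensional convex sets. That argument gives no control on the ranks in an infinite population.

iv) The passage from $C_i^{t-1}$ to $C_i^t$ is in the spirit of the facial reduction of Borwein and Wolkowicz (1981). Sequences of prices appear in the finite-dimensional equilibrium theories of Danilov and Sotskov (1990) and Florig (2001). Here they serve to produce welfare weights and to bound the rank of each agent separately.

### 3.4. Unconstrained agents

Without constraints, satiation costs at most one additional round, and this round is explicit.

**Corollary 3.8** *Let all $U_i$ be real valued, and let $S$ be the set of agents satiated at $x$. Then $x$ is Pareto optimal if and only if there are $\lambda_i>0$, $i\notin S$, such that $\sum_{i\notin S}\lambda_if_i(z_i)\le0$ for every exchange that leaves the agents of $S$ satiated.*

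**Proof.** Put $\lambda_i=0$ on $S$. The condition says that $x$ solves ($\Lambda$-SC) for the hierarchy $(\mathbf 1_S,\lambda)$, so it is sufficient. It holds trivially if $S=I$. If $S\ne I$ and $x$ is Pareto optimal, the first two numbered rounds above have exactly this form, since all $k_i$ vanish. □

We next determine how far (NS) can be weakened if a single round is required.

**Definition 3.9** A concave $U:\mathcal L\to\mathbb R$ has the *Regular Satiation Property* (RS) if the following holds. Whenever $b$ is a maximizer of $U$, and $p$ is a linear functional with $p(b')\ge p(b)$ for all maximizers $b'$, there is $\lambda>0$ such that
$$\lambda\,(U(y)-U(b))\le p(y-b)\qquad\text{for all }y\in\mathcal L.\tag{3}$$

This is an algebraic form of the basic constraint qualification of convex programming (see Hiriart-Urruty and Lemaréchal (1993)), applied to the inequality $U\ge\max U$.

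**Theorem 3.10**

1. *If all $U_i$ are real valued and satisfy (RS), an allocation is Pareto optimal if and only if it solves ($\lambda$-SC) for some strictly positive $\lambda$.*
2. *If a real valued concave $U_1$ does not satisfy (RS), there is a linear $U_2$ with (NS) such that this equivalence fails for the pair $(U_1,U_2)$.*

**Proof.** 1. Only necessity needs a proof. If all agents are satiated, take $\lambda_i=1$. Otherwise, round 2 of the construction gives a functional $p=p_2$ and, for each non-satiated agent, a weight $\lambda_i>0$ with $\lambda_if_i\le p$ on $\mathcal L$. For a satiated agent it gives $p\ge0$ on $\{f_i=0\}$, and (RS) then provides such a weight too. Summing these inequalities along an exchange proves the claim.

2. Let (RS) fail at $(b,p)$. Then $p\ne0$, so $U_2=p$ satisfies (NS). Consider the allocation $(b,0)$. If agent 1 does not lose in $(y,b-y)$, then $y$ is a maximizer and $p(b-y)\le0$, so nobody gains. The allocation is therefore Pareto optimal. If it solved ($\lambda$-SC) with $\lambda_1,\lambda_2>0$, then (3) would hold with $\lambda=\lambda_1/\lambda_2$. □

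**Remark 3.11** Property (NS) implies (RS) vacuously, and the converse fails. For instance, $U=\min\{V,c\}$ satisfies (RS) whenever $V$ is real valued and concave and $c<\sup V$. To see this, take $(b,p)$ as in Definition 3.9, with $p\ne0$. Then $b$ is not an algebraic interior point of $\{V\ge c\}$, so $V(b)=c$. Lemma 3.3(a) gives $\lambda\ge0$ with $\lambda(V(y)-c)\le p(y-b)$ for all $y$. Since $p\ne0$ we have $\lambda>0$, and (3) follows.

### 3.5. Infinite coalitions

Under a continuity assumption, nothing is lost by restricting exchanges to finitely many agents.

**Corollary 3.12** *Let $\mathcal L$ be a Hausdorff topological vector space. Assume that each $E_i$ is closed and of finite codimension, and that $f_i$ is bounded below on a neighbourhood of $0$ in $E_i$. If $x$ is Pareto optimal, no summable family $(z_i)_{i\in I}$ with sum $0$ satisfies $f_i(z_i)\ge0$ for all $i$ with a strict inequality.*

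The assumptions on $E_i$ and $f_i$ hold automatically when $d<\infty$.

**Proof.** In Step 3 we have $p_{t+1}\ge\lambda_j^{t+1}f_j$ on $D_j\cap E_j$, with $\lambda_j^{t+1}\ge0$. Hence $p_{t+1}$ is bounded below near $0$ in $E_j$, and so continuous on $E_j$. It therefore vanishes on a closed subspace of finite codimension, and is continuous on $\mathcal L$.

Suppose that a family $z$ as in the statement exists. By continuity, $\sum_ip_s(z_i)=0$ for every $s$. All agents are admitted in numbered rounds; let $t$ be the earliest entry round of an agent with $f_i(z_i)>0$.

For $s<t$, all products $\lambda_i^sf_i(z_i)$ vanish. If all $z_i\in C_i^{s-1}$, then (2) gives $p_s(z_i)\ge0$, hence $p_s(z_i)=0$ and $z_i\in C_i^s$. By induction, all $z_i\in C_i^{t-1}$. But then $p_t(z_i)\ge\lambda_i^tf_i(z_i)\ge0$ for all $i$, with at least one positive term, a contradiction. □

## 4. APPLICATION TO MULTI-PERIOD RISKS

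### 4.1. Notation and expected utilities for processes

We use the multi-period model of Barrieu and Scandolo (2008), in which risk streams are assessed at time $0$. For a notion of optimality that involves later assessments, see Tam, Ghossoub and Pesenti (2026).

Let $(\mathcal F_n)_{1\le n\le N}$ be a filtration on a probability space. Let $\mathbf L$ be a vector space of adapted processes $\mathbf X=(X_1,\dots,X_N)$, identified up to null sets, which contains all bounded adapted processes. Agent $i$ has a concave differentiable function $w_i:\mathbb R^N\to\mathbb R$, and we assume that $w_i(\mathbf X)$ is integrable for every $\mathbf X\in\mathbf L$. Thus $V_i(\mathbf X)\triangleq\mathbb Ew_i(\mathbf X)$ is real valued on $\mathbf L$.

**Lemma 4.1** *For $\mathbf X,\mathbf Z\in\mathbf L$, the variable $\nabla w_i(\mathbf X)\cdot\mathbf Z$ is integrable. Its expectation is the derivative of $\alpha\mapsto V_i(\mathbf X+\alpha\mathbf Z)$ at $0$, and is at least $V_i(\mathbf X+\mathbf Z)-V_i(\mathbf X)$. In particular, each partial derivative $\partial_nw_i(\mathbf X)$ is integrable.*

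**Proof.** For $0<|\alpha|\le1$, concavity gives
$$w_i(\mathbf X+\mathbf Z)-w_i(\mathbf X)\le\frac{w_i(\mathbf X+\alpha\mathbf Z)-w_i(\mathbf X)}{\alpha}\le w_i(\mathbf X)-w_i(\mathbf X-\mathbf Z).$$
Both bounds are integrable, and we conclude by dominated convergence. □

The next lemma is known in stochastic optimization; see Pennanen and Perkkiö (2016, proof of Theorem 13) and the reference given there.

**Lemma 4.2** *Let $\xi_1,\dots,\xi_N$ be integrable with $\mathbb E[\xi_n|\mathcal F_n]=0$, and let $\mathbf Z$ be adapted. If $\Psi=\sum_nZ_n\xi_n$ is integrable, then $\mathbb E\Psi=0$.*

**Proof.** We use induction on the number of terms, the empty sum being trivial. Let $A=\{|Z_1|\le c\}\in\mathcal F_1$. The variable $\mathbf 1_AZ_1\xi_1$ is integrable with mean zero. Hence $\sum_{n\ge2}(\mathbf 1_AZ_n)\xi_n$ is integrable, and it has mean zero by induction. Thus $\mathbb E[\mathbf 1_A\Psi]=0$, and we let $c\to\infty$. □

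### 4.2. Pareto optimality for unbounded risks

Barrieu and Scandolo prove the following equivalence for two agents when risks are bounded or marginal utilities satisfy a measurability condition (their Theorems 4.5 and 4.6). Otherwise they obtain only necessity, under an integrability condition (their Theorem 4.7 and Remark 4.8). These restrictions can be removed.

**Theorem 4.3** *In the setting of Section 4.1, let $U_i=V_i$, with each $w_i$ strictly increasing in at least one variable. An allocation $(\mathbf X^i)_{i\in I}$ is Pareto optimal if and only if there are $\lambda_i>0$ such that*
$$\lambda_i\,\mathbb E[\partial_nw_i(\mathbf X^i)|\mathcal F_n]=\lambda_j\,\mathbb E[\partial_nw_j(\mathbf X^j)|\mathcal F_n]\qquad\text{for all }i,j,n.\tag{4}$$

**Proof.** *"Only if" part.* Here $k_i=\sigma=0$, so the allocation solves ($\lambda$-SC) for a strictly positive $\lambda$. For $A\in\mathcal F_n$, transfer $\alpha\mathbf 1_A$ at date $n$ from $j$ to $i$, and differentiate at $\alpha=0$. By Lemma 4.1,
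$$\mathbb E\big[\mathbf 1_A\big(\lambda_i\partial_nw_i(\mathbf X^i)-\lambda_j\partial_nw_j(\mathbf X^j)\big)\big]=0,$$
which is (4).

*"If" part.* Put $\xi_n=\lambda_i\partial_nw_i(\mathbf X^i)-\lambda_j\partial_nw_j(\mathbf X^j)$. By Lemma 4.1 and (4), Lemma 4.2 applies to every $\mathbf Z\in\mathbf L$. Hence the linear functional $p(\mathbf Z)=\lambda_i\mathbb E[\nabla w_i(\mathbf X^i)\cdot\mathbf Z]$ does not depend on $i$. Since $\lambda_if_i\le p$ for all $i$, the allocation solves ($\lambda$-SC). □

### 4.3. Pareto optimality under linear constraints

Suppose now that each agent must pass finitely many tests $\pi(\mathbf X)\ge b$, with $\pi$ linear. These may be lower bounds on present values under prescribed scenarios. For strictly concave utilities, the factor $2$ in (1) then disappears.

**Theorem 4.4** *In the setting of Section 4.1, let each $w_i$ be strictly concave. Let $U_i=V_i$ on a set defined by finitely many non-strict linear inequalities, and $U_i=-\infty$ elsewhere. Then every Pareto optimal allocation solves ($\Lambda$-SC) for a hierarchy with $r_i\le k_i+1+\sigma$ for all $i$.*

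**Proof.** Run Steps 1 to 4 of the proof of Theorem 3.6. In Step 3, give each waiting agent a positive weight whenever some positive weight satisfies (2). All $k_i$ are finite, so everybody is admitted in a numbered round.

We claim that nobody is admitted in an odd round other than the first. Suppose that $i$ is waiting after an even round $t+1$ and that $f_i\le0$ on $C_i^{t+1}$. Write $p=p_{t+1}$. By (2) and (C), $p\ge0$ on $C_i^t=D_i\cap M_t$.

Let $\pi_1,\dots,\pi_q$ be the tests that bind at $\mathbf X^i$, and let $\ell(\mathbf Z)=\mathbb E[\nabla w_i(\mathbf X^i)\cdot\mathbf Z]$. If $\mathbf Z\in M_t$ satisfies $\pi_l(\mathbf Z)\ge0$ for all $l$ and $p(\mathbf Z)\le0$, its small positive multiples lie in $C_i^{t+1}$. Hence $\ell(\mathbf Z)\le0$.

Only finitely many functionals are involved, so Farkas' lemma applies on $M_t$. It gives $c,a_l\ge0$ with $\ell=cp-\sum_la_l\pi_l$ on $M_t$. Consequently
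$$f_i\le\ell\le(c+1)p\quad\text{on }C_i^t.$$
The positive weight $1/(c+1)$ was thus available in round $t+1$. This contradiction proves the claim.

For an admitted agent, (A), (B) and strict concavity imply $C_i^t=\{0\}$. An odd round $t\ge3$ gives non-zero weights only to agents admitted earlier. By (D), $W_t(z)=0$ whenever all earlier terms vanish, so these rounds can be deleted. Round 1 can be deleted too if $\sigma=0$. Agent $i$ enters in round 1 or in one of the rounds $2,4,\dots,2k_i+2$, and the bound follows. □

## 5. EXAMPLES ATTAINING THE BOUNDS

Both examples rest on the following observation.

**Lemma 5.1** *Let $x$ solve ($\Lambda$-SC). Suppose there is a sequence of exchanges between agents $i$ and $j$ alone, along which $f_j(z_j)>0$ and $f_i(z_i)/f_j(z_j)\to0$. Then $t(i)<t(j)$.*

**Proof.** Suppose $t(j)\le t(i)$. Along the sequence, $W_s(z)=0$ for $s<t(j)$, while $W_{t(j)}(z)/f_j(z_j)\to\lambda_j^{t(j)}>0$. This contradicts ($\Lambda$-SC). □

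### 5.1. The general bound

**Proposition 5.2** *Let $d,m\ge1$ and $0\le k\le d$ be integers, and let $\sigma\in\{0,1\}$. There are $m$ concave non-decreasing functionals on $\mathbb R^d$, continuous on polyhedral domains, a Pareto optimal allocation with this value of $\sigma$, and an agent $j$ with $k_j=k$, such that*
$$r_j\ge n\triangleq\min\{2k+1+\sigma,\ 2d+\sigma,\ m\}$$
*for every hierarchy $\Lambda$ for which the allocation solves ($\Lambda$-SC).*

**Proof.** Let $K_s=\{y\in\mathbb R^d:y_l\ge0\text{ for }l<s\}$. Write $y_0=0$ and $y_l^-=\max\{-y_l,0\}$. Define on $K_s$, with value $-\infty$ elsewhere,
$$U_{2s-1}(y)=\sqrt{y_{s-1}}-\sum_{l\ge s}(y_l^-)^2\qquad(1\le s\le d+1),$$
$$U_{2s}(y)=y_s-\sum_{l>s}(y_l^-)^2\qquad(1\le s\le d).$$

Keep the $n$ agents numbered $2-\sigma,\dots,j$, where $j=n+1-\sigma\le\min\{2k+2,2d+1\}$. The domain of $U_j$ contains $K_{k+1}$; restrict it to $K_{k+1}$. Add $m-n$ agents with functional $\min_{1\le l\le d}y_l$, and give everybody the risk $0$.

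Then $k_j=k$. Agent 1 is satiated, and is present exactly when $\sigma=1$. All other agents strictly prefer $(1,\dots,1)$ to $0$.

For each of these functionals, $U(y)\ge0$ implies that $y$ is zero or lexicographically positive. Indeed, if the first non-zero coordinate of $y$ is negative, then either $y$ is outside the domain or the defining formula is negative. Vectors that are zero or lexicographically positive can sum to zero only if they all vanish. The allocation is therefore Pareto optimal.

Let $e_s$ be the $s$-th unit vector and $\delta\downarrow0$.

- A transfer of $\delta e_s$ from agent $2s-1$ to agent $2s$ changes their utilities by $-\delta^2$ and $\delta$.
- A transfer of $\delta e_s$ from agent $2s$ to agent $2s+1$ changes their utilities by $-\delta$ and $\sqrt\delta$.

These transfers respect the restricted domain of agent $j$, who only receives. By Lemma 5.1, $t(2-\sigma)<\dots<t(j)$, and so $r_j\ge n$. □

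### 5.2. An example with exponential utilities

Several rounds may be needed even for time-additive exponential utilities. Let $\mathbf L$ consist of the bounded adapted processes, and let $\beta_1,\dots,\beta_N>0$ be distinct decay factors. For $i=1,\dots,N$, put
$$V_i(\mathbf X)=-\sum_{n=1}^N\beta_i^{n-1}\mathbb Ee^{-X_n},\qquad\pi_i(\mathbf X)=\sum_{n=1}^N\beta_i^{n-1}\mathbb EX_n.$$
Agent $i$ is subject to the present value tests $\pi_l(\mathbf X)\ge0$ for $l<i$.

**Proposition 5.3** *The zero allocation is Pareto optimal, with $\sigma=0$ and $k_i=i-1$. If it solves ($\Lambda$-SC), then $r_i\ge k_i+1$ for every $i$.*

**Proof.** By the Vandermonde determinant, the $\pi_i$ are linearly independent on deterministic streams, so $k_i=i-1$. Nobody is satiated, since a positive constant stream passes all tests.

Let an exchange satisfy $f_i(\mathbf Z^i)\ge0$ for all $i$, and suppose $i$ is the first index with $\mathbf Z^i\ne0$. Strict concavity gives $\pi_i(\mathbf Z^i)>f_i(\mathbf Z^i)\ge0$, and the tests give $\pi_i(\mathbf Z^j)\ge0$ for $j>i$. This contradicts $\sum_j\mathbf Z^j=0$, and Pareto optimality follows.

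For $i<N$, choose a deterministic $\mathbf Z$ with $\pi_1(\mathbf Z)=\dots=\pi_i(\mathbf Z)=0$ and $\pi_{i+1}(\mathbf Z)=1$. Transferring $\delta\mathbf Z$ from agent $i$ to agent $i+1$ is admissible, and changes their utilities by $O(\delta^2)$ and $\delta+O(\delta^2)$. Lemma 5.1 gives $t(i)<t(i+1)$, hence $r_i\ge i$. □

**Remark 5.4** Add an unconstrained agent $0$ who has $w_0(y)=-|y|^2$ and holds the zero stream. She loses in any trade, so the allocation remains Pareto optimal. Transfers of small positive constant streams from her to agent 1 give $t(0)<t(1)$. The bound of Theorem 4.4 is thus attained for $\sigma=1$ as well.

## 6. CONCLUDING COMMENTS

For concave preference functionals, the sup-convolution characterization of Pareto optimality extends, in lexicographic form, to satiation, convex constraints and infinite populations. The worst-case cost is known exactly. Satiation adds one round for the whole population, and each constrained direction delays the agent concerned by two rounds, up to the ceilings set by $d$ and $m$. For strictly concave expected utilities under finitely many linear tests, the delay is one round per independent binding test.

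Pointwise constraints such as $X\ge0$ on an infinite probability space may give $k_i=\infty$, and then (1) yields only the bound $m$. It would be interesting to know which further properties of the preferences, such as law invariance, lead to bounds independent of the population in that case.
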